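\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{\ensuremath{\mathrm{LTL}_f}}
\newcommand{\LTLMT}{\ensuremath{\mathrm{LTL}_f^{\mathrm{MT}}}}
\newcommand{\SDWA}{\textnormal{\textsc{Sdwa}}}
\newcommand{\dsig}{\mathcal{S}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\abs}{\mathit{abs}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Tom}{\mathsf{X}}
\newcommand{\Yes}{\mathsf{Y}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\nand}{\operatorname{nand}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\addr}{\operatorname{addr}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\old}{\mathit{old}}
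\newcommand{\new}{\mathit{new}}
\renewcommand{\phi}{\varphi}

\title{The Size of Deterministic Symbolic Automata\\ for \LTLf\ Modulo Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faella and Parlato translate \LTLf\ modulo theories (\LTLMT) into deterministic symbolic data-word automata ({\SDWA}s). Their automata can be doubly exponential in the formula, and known symbolic techniques lower this to a single exponential. We remove the remaining exponential, provided that the automaton may use quantifier-free nonlinear integer arithmetic. Every formula, even with past operators, then has a deterministic \SDWA\ whose size is linear in the sizes of the formula and of its lookahead buffer. The integers stored by this automaton grow with the input. For formulas without past operators we also obtain polynomial size with bounded auxiliary values, using either exponentially long bit vectors or linear integer arithmetic with two quantifier blocks.

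Over the reals, we prove that exponential size is unavoidable for every fixed number of quantifier blocks. With linear real arithmetic and $c\geq1$ blocks, the worst-case size for formulas with $k$ temporal subformulas, and without past operators or lookahead, is $2^{k/(c+2)}$ up to polynomial factors. All lower bounds are unconditional.
\end{abstract}

\section{Introduction}

Linear temporal logic on finite traces, \LTLf~\cite{DV13}, describes executions through Boolean propositions. Its extension \LTLMT~\cite{GGG22,FP24} admits constraints from a first-order theory, and these may compare the data at different positions of a trace. The logic can therefore specify systems with infinitely many states.

Faella and Parlato~\cite{FP24} gave this logic an automata-theoretic foundation. Their main result (Theorem~6 in the extended version) is that each \LTLMT\ formula can be translated into an equivalent \emph{deterministic} symbolic data-word automaton, or \SDWA. The translation goes through an explicit deterministic finite automaton, which may have doubly exponentially many states. This cost is still reported as the bottleneck of automata-based monitoring~\cite{WKMM26}. A symbolic subset construction saves one exponential~\cite{ZTPV20}. Direct deterministic translations are known for pure-past formulas~\cite{GGG24}, but we know of no subexponential one for the full logic.

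A finite automaton needs doubly exponentially many states~\cite{CKS81,KV05}, so an \SDWA\ must store exponentially many bits. This does not bound the \emph{size} of the \SDWA, since a single numerical field holds any number of bits. The question is whether a short constraint can update and query that information each time a symbol arrives. We show that the answer depends on the arithmetic available to the automaton. Our results, collected in Table~\ref{tab:results}, are the following.

\begin{itemize}
\item With quantifier-free nonlinear integer arithmetic, deterministic {\SDWA}s of \emph{linear} size suffice, in addition to the lookahead buffer already used in~\cite{FP24}. This holds for \LTLMT\ extended with past operators (Theorem~\ref{thm:linear}). The result concerns the description of the automaton: its integers have exponentially many bits in the length of the input.
\item Without past operators, polynomial size is compatible with bounded auxiliary values. It suffices to have bit vectors of exponential length, or linear integer arithmetic with two quantifier blocks (Theorem~\ref{thm:tables}).
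\item For linear real arithmetic with $c\geq 1$ quantifier blocks, and again without past operators, we determine the optimal size up to polynomial factors (Theorems~\ref{thm:real} and~\ref{thm:lower}).
\item Exponential size is also necessary for nonlinear real arithmetic with a fixed number of blocks, and for automata given by arithmetic assignments that divide only by numerals (Theorem~\ref{thm:lower}). For the latter, one remainder operation with a variable modulus makes the difference between linear and exponential size.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
Logic used by the automaton & Upper bound & Lower bound\\ \hline\hline
Nonlinear integer arithmetic, quantifier-free & $O(n)$ & \\
Bit vectors of length $2^{k+1}$, quantifier-free & $O(n(k+1))$ & \\
Linear integer arithmetic, two blocks & $n^{O(1)}$ & \\ \hline
Linear real arithmetic, $c\geq1$ blocks & $2^{k/(c+2)}$ & $2^{k/(c+2)}$\\
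Nonlinear real arithmetic, $c\geq1$ blocks & $2^{k/(c+2)}$ & $2^{k/(c+3)}$\\
Linear real arithmetic, quantifier-free & $2^{k}$ & $2^{k/2}$\\
Nonlinear real arithmetic, quantifier-free & $2^{k}$ & $2^{k/3}$\\
Arithmetic assignments, division by numerals only & $2^{k}$ & $2^{k/2}$\\
Booleans (essentially known) & $2^{k}$ & $2^{k}$
\end{tabular}
\caption{Worst-case size of a deterministic \SDWA\ for a formula without past operators whose propositional abstraction has size $n$ and $k$ temporal subformulas. The lookahead buffer is not counted. Exponential entries omit factors polynomial in $n$ and $c$.}
\label{tab:results}
\end{table}

\section{Data Words and \texorpdfstring{\LTLf}{LTLf} Modulo Theories}

This section and the next recall the definitions of~\cite{FP24} and fix our measures of size. We write $[i,j]$ for $\{i,\ldots,j\}$ and $[j]$ for $[1,j]$, and we identify truth values with $0$ and $1$. Logarithms have base~$2$.

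\paragraph{Data words.}
A \emph{data signature} $\dsig$ is a finite set of typed fields. The types are the sorts of a first-order \emph{data logic} with equality and a fixed interpretation. They include the Booleans, and each has a default constant. A \emph{symbol} assigns a value to each field, and a \emph{data word} $w=w_1\cdots w_t$ is a sequence of symbols. Languages consist of nonempty words. One more Boolean field would let our automata give either verdict on the empty word $\epsilon$.

\paragraph{Syntax.}
Terms are built with the functions of the data logic from constants and from the expressions $\bigcirc^l x$ (strong) and $\widetilde{\bigcirc}{}^l x$ (weak), where $x$ is a field and $l\geq0$ is the \emph{lookahead}. An \emph{atom} $\theta$ applies a relation to terms. Formulas are given by
\[
\phi ::= \true\mid\theta\mid\neg\phi\mid\phi\wedge\phi\mid\Tom\phi\mid\phi\Until\phi .
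\]
Formulas \emph{with past} may also use $\Yes\phi$ and $\phi\Since\phi$. Past operators are allowed only where we say so. We abbreviate $\true\Until\phi$ by $\Ev\phi$. The size $|\phi|$ is the number of symbols of $\phi$, with lookaheads in unary, and $N$ denotes the largest lookahead in $\phi$.

\paragraph{Semantics.}
At position $i$ of $w$, both $\bigcirc^l x$ and $\widetilde{\bigcirc}{}^l x$ denote $w_{i+l}.x$. An atom is false if one of its strong expressions refers to a position after the last one. Otherwise it is true if a weak expression does so, and in the remaining case it is evaluated in the data logic. The formula $\Tom\phi$ holds at $i$ if $i<|w|$ and $\phi$ holds at $i+1$. The formula $\phi_1\Until\phi_2$ holds at $i$ if $\phi_2$ holds at some $j\in[i,|w|]$ and $\phi_1$ holds throughout $[i,j-1]$. The operators $\Yes$ and $\Since$ are their mirror images. We write $w\models\phi$ if $\phi$ holds at position~$1$.

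\section{Symbolic Data-Word Automata}

\begin{definition}[\cite{FP24}]
An \SDWA\ consists of an alphabet signature, a state signature, and first-order formulas $\psi^0(q)$, $\psi^\Delta(q,a,q')$ and $\psi^F(q)$. Its states are the evaluations of the state signature. It accepts $w_1\cdots w_t$ if there are states $q_0,\ldots,q_t$ satisfying $\psi^0(q_0)$, $\psi^F(q_t)$, and $\psi^\Delta(q_{i-1},w_i,q_i)$ for all $i\in[t]$. It is \textbf{deterministic} if $\psi^0$ has exactly one solution and $\psi^\Delta(q,a,\cdot)$ has exactly one solution for every state $q$ and symbol $a$.
\end{definition}

Determinism is required on all states, including the unreachable ones. An \SDWA\ is \emph{for} $\phi$ if it accepts exactly the models of $\phi$.

\paragraph{Size.}
The size $|\aut|$ of an \SDWA\ is its number of state fields plus the number of symbols in its three formulas. Subformulas and subterms are not shared. A variable counts as one symbol, and numerals, including the lengths of bit vectors, are written in binary. All our constructions run in time polynomial in the size bound stated for them.

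\paragraph{Classes of constraints.}
An \SDWA\ for $\phi$ \emph{uses} a logic if its formulas belong to that logic, except for the atoms of $\phi$ and the equations that initialize and shift stored copies of the input. Boolean variables are always permitted. In \emph{linear} arithmetic the atomic formulas compare affine terms, and in \emph{nonlinear} arithmetic they compare terms built with $+,-,\times$. An \SDWA\ has \emph{$c$ blocks} if its formulas are in prenex form with at most $c$ blocks of like quantifiers, so that $c=0$ means quantifier-free. A $\Pi_c$ formula has $c$ alternating blocks, possibly empty, of which the first is universal.

An \SDWA\ with state fields $x_1,\ldots,x_r$ is \emph{straight-line} if $\psi^0$ sets each field to a constant, $\psi^F$ is quantifier-free, and $\psi^\Delta$ is a conjunction of equations $q'.x_j=t_j$, one for each $j\in[r]$. Here $t_j$ is a quantifier-free expression in $q$, $a$ and $q'.x_1,\ldots,q'.x_{j-1}$, which may contain if-then-else. Such an automaton is deterministic. It can evaluate a circuit in linear size, by spending one field per gate.

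\section{The Linear-Size Construction}

The construction has three steps:
\begin{enumerate}
\item Abstract the data constraints, as in~\cite{FP24}.
\item Express the truth of the abstract formula on a word as an instance of subset sum in which all subsets have distinct sums.
\item Maintain the generating function of that instance in one integer, and read off one of its bits.
\end{enumerate}

\subsection{Abstracting the Data}

Let $\phi$ be a formula with past. For an atom $\theta$, let $l$ be its largest lookahead and $l'$ its largest strong lookahead, taken to be $0$ if there is none. Introduce a proposition $b_\theta$, and replace $\theta$ by $\Tom^{l}b_\theta$ if $l=l'$, and by
\[
\Tom^{l}b_\theta\vee(\Tom^{l'}\true\wedge\neg\Tom^{l}\true)
\]
otherwise. Call the result $\phi'=\abs(\phi)$. From now on, $n=|\phi'|=O(|\phi|)$, and $k\leq n$ is the number of distinct subformulas of $\phi'$ whose main operator is temporal. If $N=0$, then $\phi'$ is just $\phi$ with its atoms renamed.

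The following is the abstraction of~\cite{FP24}, with the sizes made explicit.

\begin{lemma}\label{lem:abs}
A deterministic \SDWA\ $\aut'$ for $\phi'$ yields a deterministic \SDWA\ for $\phi$ of size $|\aut'|+O(|\phi|+N|\dsig|)$. It uses the same logic and number of blocks, and it is straight-line if $\aut'$ is.
\end{lemma}
\begin{proof}
Add $N$ copies of $\dsig$ to the state. They start with default values and buffer the last $N$ symbols. For each atom $\theta$, with largest lookahead $l$, add a Boolean field $b_\theta$. On reading $w_j$, set $q'.b_\theta$ to the value of $\theta$ on $w_{j-l}\cdots w_j$, taking the earlier symbols from the buffer, and give these Boolean values to $\aut'$ as its input. On the resulting propositional word, the replacement of $\theta$ has the same truth value as $\theta$ at every position $i$. Indeed, $\Tom^lb_\theta$ evaluates $\theta$ when $i+l\leq|w|$, and otherwise both formulas hold exactly when $i+l'\leq|w|$. Structural induction completes the proof.
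\end{proof}

It therefore suffices to build automata for $\phi'$, over words whose letters are valuations of the propositions.

\subsection{Transforming to Subset Sum}

We first write $\phi'$ as a network of gates $G=[0,h-1]$. On a word $w$ of length $t$, gate $g$ has a value $y(g,i)\in\{0,1\}$ at each $i\in[t]$, and we set $y(g,0)=y(g,t+1)=0$. An \emph{input gate} has the value of a proposition or of $\true$. Any other gate $g$ has two \emph{arguments} $(g_1,\delta_1),(g_2,\delta_2)\in G\times\{-1,0,1\}$, and its equation is
\[
y(g,i)=\nand\big(y(g_1,i+\delta_1),\,y(g_2,i+\delta_2)\big).
\]
Negation needs one gate, and each of $\wedge,\Tom,\Yes$ needs two. If $g_1,g_2$ represent $\chi_1,\chi_2$, then $\chi_1\Until\chi_2$ is represented by the outermost of the three gates in
\[
y(g,i)=\nand\Big(\nand\big(y(g_2,i),y(g_2,i)\big),\ \nand\big(y(g_1,i),y(g,i+1)\big)\Big).
\]
For $\chi_1\Since\chi_2$, replace $i+1$ by $i-1$. Thus $h\leq3n$.

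The dependencies among the pairs $(g,i)$ are acyclic. To see this, order the pairs by subformula, then by decreasing position within an until and by increasing position within a since. Hence the equations have exactly one solution. In that solution the gate $o$ representing $\phi'$ satisfies $y(o,1)=1$ iff $w\models\phi'$.

Now let $y,s\colon G\times[t]\to\{0,1\}$ be arbitrary, and keep the convention at positions $0$ and $t+1$. Define
\[
\ell(g,i)=2y(g,i)+s(g,i)+\sum_{(g',\delta)\text{ argument of }g}y(g',i+\delta)\ \in[0,5],
\]
where arguments are counted with multiplicity. For a letter $a$, let $\tau(g,a)$ be twice the value of $g$ on $a$ if $g$ is an input gate, and $3$ otherwise. Put
\[
W_t(y,s)=y(o,1)+2\sum_{g,i}\ell(g,i)\,8^{h(i-1)+g},
\qquad
e(w)=1+2\sum_{g,i}\tau(g,w_i)\,8^{h(i-1)+g}.
\]

\begin{lemma}\label{lem:sum}
The map $W_t$ is injective. For $|w|=t$, its image contains $e(w)$ iff $w\models\phi'$.
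\end{lemma}
\begin{proof}
The parity of $W_t(y,s)$ is $y(o,1)$, and the numbers $\ell(g,i)$ are the base-$8$ digits of $\lfloor W_t(y,s)/2\rfloor$. Visit the pairs $(g,i)$ in dependency order. Once the values of the arguments are known, $\ell(g,i)$ determines $2y(g,i)+s(g,i)$, and hence both bits. So $W_t$ is injective.

For the same reason, $W_t(y,s)=e(w)$ iff $y(o,1)=1$ and $\ell(g,i)=\tau(g,w_i)$ for all $g$ and $i$. For bits $y,y_1,y_2,b$, the equation $2y+s+y_1+y_2=3$ has a solution $s\in\{0,1\}$ iff $y=\nand(y_1,y_2)$, and $2y+s=2b$ has one iff $y=b$. Thus $e(w)$ is in the image iff the solution of the gate equations has $y(o,1)=1$.
\end{proof}

\subsection{Building the Automaton}

Consider the integer $P_t=\sum_{y,s}2^{W_t(y,s)}$. By Lemma~\ref{lem:sum}, the exponents are distinct, so this sum is the binary expansion of $P_t$. In particular no carry occurs, however large $t$ becomes. Consequently, for $|w|=t$,
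\begin{equation}\label{eq:test}
w\models\phi'\iff P_t\bmod 2E\ \geq\ E,\qquad\text{where }E=2^{e(w)}.
\end{equation}

The map $W_t$ is a linear form in the bits $y(g,i)$ and $s(g,i)$. Hence $P_t$ is the product of the numbers $1+2^\alpha$, where $\alpha$ runs over the coefficients of that form. We group these factors by position. Let
\[
Z_0=1,\qquad Z_i=2^{2\cdot8^{h(i-1)}}\ \ (i\geq1),\qquad J_1=2,\qquad J_i=1\ \ (i\geq2).
\]
Let $\mathit{use}(g)$ be the multiset of the pairs $(g',\delta)$ such that $(g,\delta)$ is an argument of $g'$. Let $\eta_g$ be $1$ if $g=o$ and $0$ otherwise. Define the polynomial
\[
\Phi(J,z_{-1},z_0,z_1)=\prod_{g\in G}\Big(1+z_0^{8^g}\Big)
\Big(1+J^{\eta_g}\,z_0^{2\cdot8^g}\prod_{(g',\delta)\in\mathit{use}(g)}z_{-\delta}^{8^{g'}}\Big).
\]
At position $i$, the first bracket is the factor of $s(g,i)$, which occurs only in $\ell(g,i)$. The second is the factor of $y(g,i)$. That bit occurs with coefficient $2$ in $\ell(g,i)$, once in $\ell(g',i-\delta)$ for each $(g',\delta)\in\mathit{use}(g)$ with $i-\delta\in[t]$, and as the parity bit if $(g,i)=(o,1)$. Substituting $1$ for $z_{-1}$ or $z_1$ omits the missing positions $0$ and $t+1$. Therefore
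\begin{equation}\label{eq:product}
P_t=H_{t-1}\cdot\Phi(J_t,Z_{t-1},Z_t,1),
\qquad\text{where }H_t=\prod_{i=1}^{t}\Phi(J_i,Z_{i-1},Z_i,Z_{i+1}).
\end{equation}

We define the automaton as follows. Primes refer to the next state.
\begin{description}
\item[Fields.] There are six main integer fields $J,Z^-,Z,H,P,E$. Auxiliary fields hold the powers $z^{8^g}$ for $z\in\{Z^-,Z,Z'\}$ and $g\in[0,h]$.
\item[Initial state.] $(J,Z^-,Z,H,P,E)=(2,1,4,1,0,2)$, and the auxiliary fields are $0$.
\item[Transition.] On the letter $a$,
\begin{align*}
J'&=1, & H'&=H\cdot\Phi(J,Z^-,Z,Z'),\\
(Z^-)'&=Z, & P'&=H\cdot\Phi(J,Z^-,Z,1),\\
Z'&=Z^{8^h}, & E'&=E\cdot\textstyle\prod_{g\in G}\big(Z^{8^g}\big)^{\tau(g,a)}.
\end{align*}
\item[Final condition.] $P\bmod 2E\geq E$.
\end{description}

\begin{example}
Let $\phi'$ be a single proposition $b$ and let $t=1$. Then $W_1=5y+2s$, and $P_1=(1+4)(1+32)=165$, which is $10100101$ in binary. If $b$ holds, then $E=32$ and $165\bmod64\geq32$. If it does not, then $E=2$ and $165\bmod4<2$.
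\end{example}

\begin{theorem}[\textsc{Linear Size}]\label{thm:linear}
Every \LTLMT\ formula $\phi$ with past has a deterministic \SDWA\ of size $O(|\phi|+N|\dsig|)$ that uses quantifier-free nonlinear integer arithmetic. It also has a straight-line \SDWA\ of that size which uses $+$, $\times$ and if-then-else in its transition, and a single remainder operation in its final condition.
\end{theorem}
\begin{proof}
By induction and~\eqref{eq:product}, after a word $w$ of length $t\geq1$ the main fields hold
$(J_{t+1},Z_t,Z_{t+1},H_t,P_t,2^{e(w)})$.
By~\eqref{eq:test}, the automaton accepts exactly the models of $\phi'$.

Each auxiliary field with $g\geq1$ is the eighth power of the preceding one, so its equation has constant size. The multisets $\mathit{use}(g)$ have at most $2h$ elements in total. Hence each occurrence of $\Phi$ is a term of size $O(h)$ in these fields. Each factor of $E'$ has constant size, with an if-then-else for an input gate. Listing the powers of $Z^-$ and $Z$ first, then $Z'$ and its powers, and then the other fields gives a straight-line automaton of size $O(n)$.

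For the first claim, give each if-then-else its own field, defined by a disjunction of the two cases. Add fields $D,M$, initially $0$, with the constraint
\[
\big(E'>0\wedge P'=2E'D'+M'\wedge0\leq M'<2E'\big)\ \vee\ \big(E'\leq0\wedge D'=0\wedge M'=0\big),
\]
and accept when $M\geq E$. The constraint has exactly one solution for all $P'$ and $E'$, so the automaton is still deterministic. Lemma~\ref{lem:abs} now gives both claims for $\phi$.
\end{proof}

\section{Constructions with Bounded Memory}

After $t$ symbols, the integers of Theorem~\ref{thm:linear} have $2^{\Theta(ht)}$ bits. In this section we build automata for $\phi'$ that reach only finitely many states. Here $\phi$ has no past operators.

\subsection{Tables}

We use the classical fact that a future formula can be evaluated deterministically from right to left~\cite{CKS81}. List the temporal subformulas of $\phi'$ as $\gamma_1,\ldots,\gamma_k$, each after its own subformulas. Fix some $\kappa>k$, and put $\gamma_j=\Tom\phi'$ for $k<j\leq\kappa$.

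Given a letter $a$ and a vector $v\in\{0,1\}^\kappa$, evaluate the subformulas of $\phi'$ from the bottom up. Read the propositions from $a$, give $\gamma_j=\Tom\chi$ the value $v_j$, and give $\gamma_j=\chi_1\Until\chi_2$ the value of $\chi_2\vee(\chi_1\wedge v_j)$. Let $f_a(v)_j$ be the value of $\chi$ if $\gamma_j=\Tom\chi$, and the value of $\gamma_j$ if it is an until. A Boolean circuit of size $O(n+\kappa)$ computes $f_a(v)$ from $a$ and $v$.

For a word $u=a_1\cdots a_t$, put $f_u=f_{a_1}\circ\cdots\circ f_{a_t}$. By induction on $|u|$, the evaluation on $a$ and $f_u(\mathbf 0)$ gives each subformula its truth value on $au$. In particular, a nonempty word $u$ satisfies $\phi'$ iff $f_u(\mathbf 0)_\kappa=1$.

A \emph{table} is a map $T\colon\{0,1\}^\kappa\to\{0,1\}$. For a map $F$ from $\{0,1\}^\kappa$ to itself, define
\[
(T\star F)(v)=T(F(v))\oplus F(v)_\kappa\oplus v_\kappa,
\qquad\text{and let}\qquad
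T_u(v)=f_u(v)_\kappa\oplus v_\kappa .
\]
The exclusive or with $v_\kappa$ serves only to make the initial table zero. Let $F^{[j]}(v)$ be the vector $v$ with its $j$th coordinate replaced by $F(v)_j$.

\begin{lemma}\label{lem:tables}
The table $T_\epsilon$ is zero, and a nonempty word $u$ satisfies $\phi'$ iff $T_u(\mathbf0)=1$. For all words $x$ and $u$,
\[
T_{xu}=T_x\star f_u=\big(\cdots\big(T_x\star f_u^{[1]}\big)\star\cdots\big)\star f_u^{[\kappa]}.
\]
\end{lemma}
\begin{proof}
Only the last equality does not follow directly from the definitions. The bit $f_a(v)_j$ depends only on $a$ and $v_1,\ldots,v_j$, so $f_u(v)_j$ depends only on $u$ and $v_1,\ldots,v_j$. We may therefore replace the coordinates one at a time, starting from the last. This gives $f_u=f_u^{[1]}\circ\cdots\circ f_u^{[\kappa]}$. Finally, $(T\star F)\star F'=T\star(F\circ F')$.
\end{proof}

\subsection{Storing the Table}

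An automaton can store the table in $2^\kappa$ Boolean fields, in one bit vector, or as a product of primes. This gives the next result, which is proved in Appendix~\ref{app:tables}. Part~(a) is a form of the known symbolic subset construction~\cite{ZTPV20}, and we include it for comparison.

\begin{theorem}\label{thm:tables}
Up to an additive term $O(N|\dsig|)$ in the size, every \LTLMT\ formula has:
\begin{enumerate}
\item[(a)] a straight-line \SDWA\ of size $O(|\phi|\,2^k)$ that uses only Booleans;
\item[(b)] a straight-line \SDWA\ of size $O(|\phi|(k+1))$ that uses bitwise operations and shifts on bit vectors of length $2^{k+1}$;
\item[(c)] a deterministic \SDWA\ of size $|\phi|^{O(1)}$ that uses linear integer arithmetic with two blocks.
\end{enumerate}
\end{theorem}

The reals call for a different representation. We will see that a constraint of size about $R$ with $c$ blocks can access about $R^{c+1}$ bits of a real field. An automaton of that size can have $R$ such fields, which we call \emph{pages}, and so it can hold a table with $R^{c+2}$ entries. Since our constraint opens only a few pages at a time, it cannot update the whole table after each letter.

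Instead, the automaton collects the letters in batches of length $\kappa R$. It applies one batch to the table while the next is arriving, at the rate of one page per step. The factorization in Lemma~\ref{lem:tables} makes this possible, because each factor changes one coordinate and each new page then depends on only two old ones. The details are in Appendix~\ref{app:real}.

\begin{theorem}[\textsc{Real Arithmetic}]\label{thm:real}
For every $c\geq1$, every \LTLMT\ formula has a deterministic \SDWA\ that uses linear real arithmetic with $c$ blocks and has size
\[
O\big((|\phi|+c)^2\,2^{k/(c+2)}+N|\dsig|\big).
\]
\end{theorem}

\section{Lower Bounds}

We use a standard set-membership property~\cite{CKS81,KV05}. For $m\geq1$ and Boolean fields $d,p_1,\ldots,p_m$, let
\[
\phi_m=\Ev\Big(d\wedge\bigwedge_{i=1}^m\big(p_i\leftrightarrow\Ev(\neg d\wedge p_i)\big)\Big).
\]
This formula has size $O(m)$, no lookahead, and $k=m+1$. Write a letter as $(d,y)$ with $y\in\{0,1\}^m$. Given a deterministic \SDWA\ for $\phi_m$, put
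\[
\chi_y(q)=\exists q'\,\big(\psi^\Delta(q,(0,y),q')\wedge\psi^F(q')\big),
\]
and call $\{y:\chi_y(q)\}$ the \emph{profile} of the state $q$.

\begin{lemma}\label{lem:profiles}
Each of the $2^{2^m}$ subsets of $\{0,1\}^m$ is the profile of a state.
\end{lemma}
\begin{proof}
For $A\subseteq\{0,1\}^m$, let $u_A$ list the letters $(1,x)$ with $x\in A$. Then $u_A\,(0,y)\models\phi_m$ iff $y\in A$. So the unique state reached on $u_A$ has profile $A$.
\end{proof}

A small automaton over the reals has few profiles, although it has infinitely many states. In Appendix~\ref{app:lower} we count them through the signs of polynomials, following the method of Goldberg and Jerrum~\cite{GJ95}. Part~(a) below is the classical bound on the number of states.

\begin{theorem}[\textsc{Lower Bounds}]\label{thm:lower}
Let $\aut$ be a deterministic \SDWA\ for $\phi_m$, and let $c\geq0$.
\begin{enumerate}
\item[(a)] If all state fields are Boolean, then $|\aut|\geq2^m$.
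\item[(b)] If $\aut$ uses linear real arithmetic with $c$ blocks, then
$|\aut|+1\geq\big(2^m/(2m+5)\big)^{1/(c+2)}$.
\item[(c)] If $\aut$ uses nonlinear real arithmetic with $c$ blocks, then
$|\aut|=\Omega\big((2^m/m)^{1/(c+3)}\big)$.
\item[(d)] Suppose that $\aut$ is straight-line over Booleans, integers and reals. If its only operations are connectives, comparisons, if-then-else, $+$, $-$, $\times$, and integer quotient and remainder by positive numerals, then $|\aut|=\Omega(2^{m/2})$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Part~(b) shows that the exponent in Theorem~\ref{thm:real} is optimal for every $c\geq1$. Part~(c) shows that the integers in Theorem~\ref{thm:linear} cannot be replaced by reals. Part~(d) shows that the straight-line automaton of that theorem needs its remainder operation.

\section{Applications}

\paragraph{Runtime monitoring.}
The monitor of~\cite{FP24} follows the state $q$ of a deterministic \SDWA\ and asks whether a final or a non-final state is reachable from $q$. This works for any deterministic \SDWA\ for $\phi$. Each question is a system of constrained Horn clauses, made of a fact describing $q$, a clause containing $\psi^\Delta$, and a clause containing $\psi^F$ or its negation. Apart from the buffer, the last two clauses have linear size with Theorem~\ref{thm:linear} and at most quadratic size with Theorem~\ref{thm:tables}(b). In the latter case the state consists of $O(|\phi|2^k)$ bits and $N$ buffered symbols, whatever the length of the trace. We make no claim about the time a solver needs for these clauses.

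\paragraph{The cost of determinism.}
Satisfiability and model checking need only a nondeterministic automaton, and the usual tableau gives one of linear size. It starts in any $v$ with $v_\kappa=1$, moves from $v$ to $v'$ on $a$ if $v=f_a(v')$, and accepts in $\mathbf0$. Theorem~\ref{thm:lower} thus shows that determinizing an \SDWA\ with Boolean fields can cost an exponential, even if the result may use nonlinear real arithmetic with any fixed number of blocks.

\section{Related Work}

\paragraph{Automata for data-aware logics.}
The logic \LTLMT\ originates in~\cite{GGG22}. The automaton model, the abstraction and the buffer used here come from~\cite{FP24}, which builds on the monitors of Felli et al.~\cite{FMPW23}. The first-order automata of Geatti et al.~\cite{GGG24} capture the richer first-order temporal logic, and their translation is deterministic for pure-past sentences. Recent monitors for data-aware properties rely on finite automata~\cite{GMW26} or on formula progression~\cite{WKMM26}. Progression avoids building an automaton, but it rewrites a formula that can grow along the trace.

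\paragraph{Succinctness.}
The closest earlier upper bound is that of Zhu et al.~\cite{ZTPV20}, who determinize a reversed automaton symbolically, with one Boolean variable for each of its exponentially many states. The lower bounds of~\cite{CKS81,KV05} count states, so they do not apply to numerical fields. Register lower bounds for monitors with affine updates have been proved for discounted sums~\cite{CHKS26}. Our lower bounds apply the VC-dimension technique of~\cite{GJ95} to the state of an automaton.

\paragraph{Arithmetic encodings.}
The power of unit-cost multiplication and integer division is classical~\cite{Sch79,BMS81}, as is the encoding of constraints by the digits of a subset-sum instance~\cite{Karp72}. In those results the length of the input is known in advance. Theorem~\ref{thm:linear} must instead handle words of every length with a fixed base and a fixed number of operations per letter, and this is the purpose of Lemma~\ref{lem:sum} and of~\eqref{eq:product}. Its gate equations are Boolean stream equations in the style of~\cite{Lola05}.

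The masks in Theorem~\ref{thm:tables}(b) are familiar from vector machines and bit-vector logics~\cite{PS76,KFB16}. Haase~\cite{Haase14} uses residues modulo primes to encode long strings in Presburger arithmetic. Theorem~\ref{thm:real} uses the formula-sharing device of~\cite{FR74}, the speed-up with one quantifier block per level from~\cite{FLMV05}, and the idea of rebuilding a data structure in the background~\cite{Ove83}.

\section{Conclusions}

Apart from its lookahead buffer, the translation of \LTLMT\ into deterministic {\SDWA}s can be made linear when nonlinear integer arithmetic is available. Over the reals it is exponential for every fixed number of quantifier blocks. For linear real arithmetic with $c\geq1$ blocks, the exponent is exactly $k/(c+2)$.

\paragraph{Future work.}
Several gaps remain in Table~\ref{tab:results}. In particular, for quantifier-free linear real arithmetic we only know that the exponent lies between $k/2$ and $k$. We also leave open whether quantifier-free linear integer arithmetic admits polynomial size. Theorem~\ref{thm:lower}(d) excludes this for straight-line automata, but general constraints can define remainders modulo a number given by Boolean fields, and our counting argument does not cover them.

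\appendix

\section{Proof of Theorem~\ref{thm:tables}}\label{app:tables}

Take $\kappa=k+1$. By Lemmas~\ref{lem:abs} and~\ref{lem:tables}, it suffices to start from the zero table, replace $T$ by $T\star f_a$ on each letter $a$, and accept when $T(\mathbf0)=1$.

\paragraph{Booleans.}
Store each entry in a field. For every $v$, compute $f_a(v)$ with a separate copy of its circuit. Then compute the $\kappa$ successive tables of Lemma~\ref{lem:tables}. The entry at $v$ of the $j$th table is a constant-size function of $f_a(v)_j$ and two entries of the preceding table. The total size is $O(n2^k)$.

\paragraph{Bit vectors.}
Store $T(v)$ at position $\sum_jv_j2^{j-1}$ of a bit vector, and put $d_j=2^{j-1}$. The connectives below act bitwise, and shifts insert zeros. The vector $V_j$ that holds $v_j$ at each position $v$ is given by
\[
V_\kappa=(\neg0)\ll d_\kappa,\qquad V_j=V_{j+1}\oplus(V_{j+1}\gg d_j).
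\]
Indeed, adding $d_j$ to a position flips its coordinate $j+1$ exactly when $v_j=1$. In case of overflow the flipped coordinate is $0$, which agrees with the inserted zero.

Run the circuit for $f_a$ bitwise on $V_1,\ldots,V_\kappa$, representing each proposition by $0$ or $\neg0$. This yields vectors $F_j$ that hold $f_a(v)_j$ at position $v$. For $j=1,\ldots,\kappa$ in turn, put $A=T\wedge V_j$ and $B=T\wedge\neg V_j$, and replace $T$ by
\[
\big(F_j\wedge(A\vee(A\gg d_j))\big)\ \vee\ \big(\neg F_j\wedge(B\vee(B\ll d_j))\big).
\]
At position $v$ this vector holds $T(f_a^{[j]}(v))$. For $j<\kappa$ it is therefore $T\star f_a^{[j]}$. For $j=\kappa$ it becomes so after an exclusive or with $F_\kappa\oplus V_\kappa$. The final condition is $(T\wedge1)\neq0$. There are $O(n)$ fields and operations, and each numeral has $O(\kappa)$ bits.

\paragraph{Integers.}
For an odd number $p$, let $\addr(p)\in\{0,1\}^\kappa$ consist of the $\kappa$ lowest bits of $(p-1)/2$. Linnik's theorem~\cite{Lin44} gives an integer constant $C$ such that, for each $M\geq2$, every residue class coprime to $M$ contains a prime below $M^C$. Let $\mathcal P$ be the set of odd primes below $2^{C(\kappa+1)}$. Taking $M=2^{\kappa+1}$ shows that $\addr$ maps $\mathcal P$ onto $\{0,1\}^\kappa$. We store $T$ in one integer field $x$, as the product of those $p\in\mathcal P$ with $T(\addr(p))=1$. The initial value is $x=1$.

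Represent a number $p<2^{C(\kappa+1)}$ by Boolean variables $p_j$ for its bits. For an integer variable $z$, we have $pz=\sum_jz_j$, where $z_j=2^jz$ if $p_j$ holds and $z_j=0$ otherwise. Hence ``$x=pz+r$ and $0\leq r<p$'' has an existential linear definition of polynomial size. For $p>0$, so do both $p\mid x$ and $p\nmid x$. Membership in $\mathcal P$ has Boolean circuits constructible in polynomial time~\cite{AKS04}, and a circuit is described existentially by quantifying over its gates.

It follows that an existential formula $D(p)$ of polynomial size, with further free variables $x$ and $a$, expresses this condition: $p\in\mathcal P$, and some $p'\in\mathcal P$ satisfies
\[
\addr(p')=f_a(\addr(p))\quad\text{and}\quad(p'\mid x)\oplus\addr(p')_\kappa\oplus\addr(p)_\kappa=1 .
\]
The transition constraint is
\[
x'>0\ \wedge\ \neg\exists p\,\big(D(p)\wedge p\nmid x'\big)\ \wedge\
\forall z\,\big(0<z<x'\rightarrow\exists p\,(D(p)\wedge p\nmid z)\big),
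\]
which has a $\Pi_2$ prenex form. For all $x$ and $a$, its unique solution is the product of the primes that satisfy $D$. If $x$ represents $T$, then this product represents $T\star f_a$. The final condition says that some $p\in\mathcal P$ with $\addr(p)=\mathbf0$ divides $x$, and it is existential.\qed

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

Put
\[
\rho=\Big\lceil\frac{k+1}{c+2}\Big\rceil,\qquad R=2^\rho,\qquad\kappa=\rho(c+2),\qquad L=R^{c+1}.
\]
Then $\max(k,c)<\kappa\leq k+c+2$, $R\leq2\cdot2^{k/(c+2)}$, and $2^\kappa=RL$.

We assemble the transition constraint from \emph{definitions}. A definition is a $\Pi_c$ formula that has exactly one solution in some new fields of $q'$, for all values of $q$, $a$ and the fields defined before. A conjunction of definitions is $\Pi_c$ after merging their prefixes, and it is deterministic if it defines all fields. The following operations have quantifier-free definitions:
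\begin{itemize}
\item evaluating a Boolean circuit, in linear size;
\item selecting one of $M\geq2$ real fields by a binary index, in size $O(M\log M)$, where unused indices select the first field;
\item converting an index of at most $\kappa$ bits into a real, in size $O(\kappa)$, by Horner's rule.
\end{itemize}

\paragraph{Iteration.}
Let $g$ be a fixed map from $\mathbb R$ or $\mathbb R^2$ to itself whose graph has a quantifier-free linear description.

\begin{lemma}\label{lem:chain}
For each $j\geq0$ there is a $\Pi_j$ formula $\Ch^g_j(x_0,\ldots,x_R)$ of size $O((j+1)R)$ stating that $x_i=g^{R^j}(x_{i-1})$ for all $i\in[R]$.
\end{lemma}
\begin{proof}
For $j=0$, take a conjunction of $R$ copies of the graph. For $j\geq1$, take
\[
\forall u,u',u_0,\ldots,u_R\ \Big(\Big(\bigvee_{i\in[R]}(u=x_{i-1}\wedge u'=x_i)\Big)\wedge u_0=u\wedge\Ch^g_{j-1}(u_0,\ldots,u_R)\ \rightarrow\ u_R=u'\Big).
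\]
This is correct because $g$ is total, so exactly one chain starts at each $u$. The formula $\Ch^g_{j-1}$ occurs once, negatively. Hence the result is $\Pi_j$, and the size grows by $O(R)$.
\end{proof}

\paragraph{Pages.}
For $x\in\mathbb R$, let $\beta(x)$ be $1$ if $2x\geq1$ and $0$ otherwise. Put $\sh(x)=2x-\beta(x)$ and $\bit_i(x)=\beta(\sh^i(x))$. Every real $x$ satisfies
\begin{equation}\label{eq:bits}
x=\sum_{i=0}^{L-1}\bit_i(x)\,2^{-i-1}+2^{-L}\sh^L(x).
\end{equation}
For any bits $d_0,\ldots,d_{L-1}$, the number $z=\sum_id_i2^{-i-1}$ satisfies $\bit_i(z)=d_i$ for all $i<L$, and $\sh^L(z)=0$. By~\eqref{eq:bits}, no other real does. We call $z$ the \emph{page} with these bits.

The \emph{checkpoints} of a real $x$ are the numbers $x_j=\sh^{jR^c}(x)$ for $j\in[0,R]$. The formula $x_0=x\wedge\Ch^{\sh}_c(x_0,\ldots,x_R)$ is a definition of them.

Let $g(x,e)=(\sh(x),e-1)$ if $e\geq1$, and $g(x,e)=(x,e)$ otherwise. Write an index $i<L$ as $i=i_1R^c+i_0$ with $0\leq i_0<R^c$. Then
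\begin{equation}\label{eq:access}
g^{R^c}(x_{i_1},i_0)=(\sh^i(x),0).
\end{equation}
So $\bit_i(x)$ is $\beta$ of the first component of $u_R$, where $u_0,\ldots,u_R$ is the unique solution of
\begin{equation}\label{eq:read}
u_0=(x_{i_1},i_0)\ \wedge\ \Ch^g_{c-1}(u_0,\ldots,u_R).
\end{equation}
Here the selection of $x_{i_1}$ and the conversion of $i_0$ use the quantifier-free definitions above. Formula~\eqref{eq:read} is $\Pi_{c-1}$. In particular, \emph{reading} $\bit_i(x)$ takes definitions of total size $O(\kappa R)$.

\paragraph{Writing a page.}
Let $x^0,x^1$ be real fields. Let $C$ be a Boolean circuit that computes, from an index $i<L$ and previously defined Boolean fields, an index $i^*<L$ and bits $b,\xi$. We define the page $z$ whose bits are
\[
d_i=\bit_{i^*}(x^b)\oplus\xi\qquad(0\leq i<L).
\]
First define the checkpoints of $x^0$ and $x^1$. Then introduce fields $z=z_0,z_1,\ldots,z_R$ with the constraint
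\[
\Ch^{\sh}_c(z_0,\ldots,z_R)\ \wedge\ z_R=0\ \wedge\ \Theta .
\]
The formula $\Theta$ is an implication, universally quantified over the bits of $i$ and all its auxiliary variables. Its premise consists of the gate equations of $C$, a copy of~\eqref{eq:read} for $z$ and $i$, and a copy of~\eqref{eq:read} for $x^b$ and $i^*$. Its conclusion says that the two bits so obtained have exclusive or $\xi$.

The premise is $\Pi_{c-1}$, so the whole constraint is $\Pi_c$. Its size is $O(\kappa R+|C|)$. It states that the $z_j$ are the checkpoints of $z$, that $\sh^L(z)=0$, and, by~\eqref{eq:access}, that $\bit_i(z)=d_i$ for all $i<L$. The bits $d_i$ do not depend on $z$. Hence the constraint has exactly one solution, whatever reals $x^0$ and $x^1$ are, and it is a definition.

\paragraph{The automaton.}
Split each $v\in\{0,1\}^\kappa$ into a page number $p<R$ and an index $i<L$, so that a table occupies $R$ real fields. Besides auxiliary fields, the state holds:
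\begin{itemize}
\item tables $T^0,\ldots,T^\kappa$, initially zero;
\item two arrays $\old$ and $\new$ of $\kappa R$ letters each, initially filled with a blank letter whose map $f$ is the identity;
\item a counter $(j,p)\in[\kappa]\times[0,R-1]$, initially $(1,0)$;
\item a Boolean field $\mathit{acc}$, initially false, which serves as the final condition.
\end{itemize}
The arrays and the counter are stored in Boolean fields, and an invalid code of the counter is read as $(1,0)$. Auxiliary fields start at $0$. On a letter $a$, the automaton performs the following operations in order.
\begin{enumerate}
\item Store $a$ in cell $(j-1)R+p$ of $\new$, counting cells from $0$.
\item Replace page $p$ of $T^j$ by page $p$ of $T^{j-1}\star f_{\old}^{[j]}$.
\item If $(j,p)\neq(\kappa,R-1)$, advance the counter lexicographically. Otherwise copy $T^\kappa$ to $T^0$ and $\new$ to $\old$, fill $\new$ with blanks, and reset the counter.
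\item Set $\mathit{acc}$ to $(T^0\star f_{\old\cdot\new})(\mathbf0)$.
\end{enumerate}

\paragraph{Correctness.}
We claim that after each transition the word read so far is $x\cdot\old\cdot\new$, ignoring blanks, for a word $x$ with $T^0=T_x$. This holds initially. During one cycle of the counter, $T^0$ and $\old$ do not change, and each $T^{j-1}$ is complete before work on $T^j$ begins. By Lemma~\ref{lem:tables}, the cycle ends with $T^\kappa=T_{x\cdot\old}$. So operation~3 preserves the claim. By the same lemma, operation~4 computes whether the word read so far satisfies $\phi'$.

\paragraph{Size.}
In operation~2, the entry at $v=(p,i)$ is $T^{j-1}(v^*)\oplus v^*_\kappa\oplus v_\kappa$, where $v^*=f_{\old}^{[j]}(v)$. The vector $v^*$ differs from $v$ in coordinate $j$ at most. It therefore lies in one of at most two pages, which depend on $j$ and $p$ but not on $i$. Select these pages of $T^{j-1}$ as $x^0$ and $x^1$. A circuit of size $O(\kappa R(n+\kappa))$ computes $v^*$, by chaining one copy of the circuit for $f_a$ per cell of $\old$. Thus operation~2 writes one page in the way described above.

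Operation~4 uses a circuit of the same order of size, one selection and one read. The remaining work is Boolean computation and conditional copying, of size $O(\kappa R(n+\kappa))$. The automaton for $\phi'$ therefore has size
\[
O\big(\kappa(n+\kappa)R\big)=O\big((n+c)^2\,2^{k/(c+2)}\big),
\]
and Lemma~\ref{lem:abs} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $S=|\aut|\geq2$. Part~(a) is immediate from Lemma~\ref{lem:profiles}.

For the other parts we use Warren's theorem~\cite{War68} in the form given in~\cite{GJ95}: if $M\geq r$ and $D\geq1$, then $M$ real polynomials of degree at most $D$ in $r$ variables take at most $(8eDM/r)^r$ sign vectors in $\{-1,0,1\}^M$. If $M<r$, there are at most $3^r$ sign vectors. So, for every $M\geq1$, such polynomials in at most $S$ variables take at most
\begin{equation}\label{eq:warren}
(32DM)^S
\end{equation}
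sign vectors.

In parts~(b) and~(c), replace each Boolean variable by a real variable $x$, and its occurrences by the atom $x>0$. Merging the prefixes of $\psi^\Delta$ and $\psi^F$ turns each $\chi_y$ into a prenex formula with at most $c+1$ blocks. It has at most $S$ variables in each block, at most $S$ free variables, and at most $S$ atoms, each of degree at most $S$.

\paragraph{Linear real arithmetic.}
To obtain the exact exponent we need an elimination bound that does not depend on the number of free variables. It follows from linear programming duality.

\begin{lemma}\label{lem:elim}
Let $H$ be a set of $s$ affine functions of $(x,z)$, where $x\in\mathbb R^r$. There is a set $H'$ of at most $s^{r+1}$ affine functions of $z$ whose signs at $z$ determine the set of sign vectors that $H$ takes at $(x,z)$ as $x$ varies.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the space of those $\lambda\in\mathbb R^H$ for which $g_\lambda=\sum_{h\in H}\lambda_hh$ does not depend on $x$. A nonzero vector of $\Lambda$ is \emph{elementary} if its support is minimal. Such a support has at most $r+1$ elements and determines the vector up to a scalar. Choose one elementary $\mu$ for each such support, and let $H'$ consist of the functions $g_\mu$.

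Fix $z$ and a sign vector $\sigma$. By Motzkin's transposition theorem~\cite[Chapter~7]{Sch86}, no $x$ realizes $\sigma$ iff there is a \emph{certificate}. This is a $\lambda\in\Lambda$ with $\lambda_h\sigma_h\geq0$ for all $h$, such that either $g_\lambda(z)<0$, or $g_\lambda(z)=0$ and $\lambda_h\sigma_h>0$ for some $h$.

Every nonzero $\lambda\in\Lambda$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\lambda$~\cite{Roc69}. Suppose that $\lambda$ is a certificate. If a summand $\mu$ has $g_\mu(z)<0$, then $\mu$ is a certificate. Otherwise $g_\lambda(z)$ and all the $g_\mu(z)$ vanish. Some summand $\mu$ then has $\mu_h\sigma_h>0$ for some $h$, and it is a certificate. Thus $\sigma$ is unrealizable iff $\mu$ or $-\mu$ is a certificate for one of the chosen vectors $\mu$. This depends only on $\sigma$ and the signs of $H'$ at $z$.
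\end{proof}

If the truth of a formula is determined by the signs of $H$, then its truth after quantifying $x$, existentially or universally, is determined by the signs of $H'$. Apply this to the blocks of $\chi_y$, from the innermost outwards. The truth of $\chi_y(q)$ is then determined by the signs of at most $S^{(S+1)^{c+1}}$ affine functions of $q$. Collect these functions for all $2^m$ values of $y$. Lemma~\ref{lem:profiles} and~\eqref{eq:warren} give
\[
2^m\leq S\big(5+m+(S+1)^{c+1}\log S\big).
\]
If $S\leq2^m$, the right-hand side is at most $(2m+5)(S+1)^{c+2}$, which proves~(b). If $S>2^m$, there is nothing to prove.

\paragraph{Nonlinear real arithmetic.}
We use Renegar's quantifier elimination theorem~\cite{Ren92}. Consider a prenex formula with $l\geq1$ free variables, $\omega\geq1$ blocks of sizes $n_1,\ldots,n_\omega$, and at most $s$ polynomials of degree at most $d$, where $s,d\geq2$. The theorem gives an equivalent quantifier-free formula in which the number of polynomials and their degrees are at most
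\[
(sd)^{2^{O(\omega)}\,l\,n_1\cdots n_\omega}.
\]
For the formulas $\chi_y$, this quantity is bounded by some $K$ with $\log K\leq2^{O(c+1)}S^{c+2}\log S$. Lemma~\ref{lem:profiles} and~\eqref{eq:warren} give $2^m\leq S(5+m+2\log K)$. We may again assume $S\leq2^m$. Then $2^m\leq2^{O(c+1)}\,m\,S^{c+3}$, and~(c) follows on taking roots.

\paragraph{Straight-line automata.}
Let $Q$ be the product of the divisors of all occurrences of quotient and remainder in $\aut$. Since numerals are written in binary, $Q\leq2^S$. Partition the states according to the values of their Boolean fields and the residues of their integer fields modulo $Q$. There are at most $2^{S^2}$ classes. Fix one. Write each integer field as $r_j+Qz_j$, with $r_j$ fixed and $z_j$ an integer, and each real field as $z_j$.

Fix also $y$. To compute $\chi_y(q)$, evaluate the assignments in order and then $\psi^F$, visiting each occurrence of an operation once. Branching on the outcome of each numerical comparison gives a binary tree with fewer than $2^S$ inner nodes. We claim that, along each branch, Boolean values are constant and numerical values are polynomials in $z$. We claim moreover that every integer value computed so far has the form
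\[
r+Q'h(z),
\]
where $r$ is an integer constant, $h$ is an integer polynomial in the integer coordinates of $z$, and $Q'$ is the product of the divisors not yet visited.

The claims hold for the fields of $q$ and for numerals. They are preserved by $+$, $-$, $\times$, connectives and if-then-else. When a divisor $d$ is visited, write $Q'=dQ''$. The quotient of $r+Q'h$ by $d$ is $\lfloor r/d\rfloor+Q''h$, and the remainder is the constant $r\bmod d$. The earlier values also have the required form for $Q''$. This proves the claims.

Each multiplication at most doubles the largest degree, so all degrees are at most $2^S$. Within one class, the profile is therefore determined by the signs of at most $2^{m+S}$ polynomials of degree at most $2^S$. Summing~\eqref{eq:warren} over the classes and using Lemma~\ref{lem:profiles}, we obtain
\[
2^m\leq S^2+S(5+m+2S).
\]
Hence $S=\Omega(2^{m/2})$, which proves~(d).\qed

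\end{document}
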